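# The Critical Exponent of LQR under Packet Loss, and When the Loss Rate Has to Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the cost of the linear quadratic regulator (LQR) over a Bernoulli packet loss channel diverges at the critical loss rate $q_c$. For every stabilizable plant with spectral radius at least one and all positive definite weights, the solution of the modified Riccati equation grows exactly like $(q_c-q)^{-\kappa}$. The exponent $\kappa$ is an integer that depends only on $(A,B)$, and all values from $1$ to $2n-1$ occur. When the spectral radius exceeds one, $\kappa$ is the least height of a flag of invariant subspaces satisfying a splitting condition and a trace condition. For these plants, the same structure decides whether the loss rate has to be learned. If the critical part of the plant has no eigenvalue on the unit circle, one static gain is optimal up to a constant factor for all $q<q_c$ and all initial states. Otherwise, learning a static gain with this guarantee for all $q\le q_c-\varepsilon$ takes $\Theta(\varepsilon^{-2})$ channel samples. We also find the exact order of the stability threshold of Zhang, Xu, Mo and Wang when $\kappa\ge2$.

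**Index Terms.** LQR, Bernoulli packet drop, modified Riccati equation, critical exponent, sample complexity.

## I. INTRODUCTION

Control over a lossy link has a phase transition. The optimal LQR cost is given by a modified Riccati equation, whose solution $P(q)$ exists below a critical loss rate $q_c$ and diverges at $q_c$ [2]–[4]. Much work has gone into locating such thresholds [2], [4]–[6]. The rate of divergence can be read from the bounds of [2] when the input matrix is invertible. We know of no result that gives it for general plants.

This rate matters when the channel is unknown. The work [7] verifies stability from channel samples, and [8], [9] study learning control of lossy networks and jump systems. The closest work is that of Zhang, Xu, Mo and Wang [1]. They design a certainty-equivalence (CE) controller from an estimated loss rate and bound the tolerable estimation error and the required sample size. Their bounds are expressed through $P(q)$ and deteriorate as $q\to q_c$, at a speed left undetermined.

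Two questions follow. How fast does $P(q)$ diverge, and which features of the plant set the rate? Does the demand for samples really grow near $q_c$, or is that an artifact of the design? With $\varepsilon=q_c-q$, our answers for stabilizable plants are as follows.

1. If $\rho(A)\ge1$, then $\varepsilon^\kappa P(q)$ has a nonzero limit, and we identify the integer $\kappa$ from $(A,B)$ (Theorem 1). There is no restriction on the rank of $B$, the Jordan structure, or eigenvalues on the unit circle.
2. If $\rho(A)>1$ and $\kappa\ge2$, the stability threshold defined in [1] has exact order $\varepsilon^\kappa$ (Theorem 2).
3. If $\rho(A)>1$ and the critical part has no eigenvalue on the unit circle, we find the order of the cost from every initial state. One fixed gain attains all these orders (Theorem 3).
4. For every other plant with $\rho(A)>1$, a static gain that is optimal up to a constant factor from all initial states requires $\Theta(\varepsilon^{-2})$ samples (Theorem 4).

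Theorem 1 is a nonlinear relative of Rothblum's theorem, which reads the index of the Perron root from chains of critical classes [10]. We borrow the viewpoint of semistability [11], and the idea from [12] that a flag in a lattice of semistable subobjects governs the degeneration of metrics. No theorem from these works is used.

Section II sets up the problem, and Section III determines the exponent. Sections IV–VI treat stability, performance and sample complexity. Section VII gives examples, and Section VIII concludes.

*Notation:* $Y[x]=x^*Yx$, and $\|\cdot\|_Y$ is the vector or operator norm defined by $Y>0$. The symbols $|\cdot|$ and $\|\cdot\|$ denote Euclidean norms, and $\rho$ is the spectral radius. We write $f\lesssim g$ if $f\le cg$ for all small values of the parameters, with $c$ independent of them. For forms this refers to the semidefinite order. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

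## II. PRELIMINARIES

### A. Problem Formulation

Consider
$$x_{t+1}=Ax_t+\lambda_tBu_t,\qquad J=\mathbb E\sum_{t\ge0}\big(Q[x_t]+\lambda_tR[u_t]\big),\tag{1}$$
where $x_t\in X=\mathbb R^n$ and $Q,R>0$. The $\lambda_t\in\{0,1\}$ are i.i.d. and equal $0$ with probability $q$. The input $u_t$ may depend on $x_0,\lambda_0,\dots,\lambda_{t-1}$.

**Assumption 1.** $(A,B)$ is stabilizable and $\rho(A)\ge1$.

We use the following facts about a stabilizable pair [1]–[4]. There is $q_c\in(0,1]$ such that, for $q\in[0,1)$, the equation
$$P=Q+A^\top PA-(1-q)\Delta,\qquad \Delta=A^\top PB(R+B^\top PB)^{-1}B^\top PA\tag{2}$$
has a positive definite solution exactly when $q<q_c$. These are also exactly the rates at which some static gain is mean-square stabilizing. We have $q_c<1$ if and only if $\rho(A)>1$. The solution $P(q)$ is unique, continuous and nondecreasing. The optimal cost is $P(q)[x_0]$, attained by $K(q)=-(R+B^\top PB)^{-1}B^\top PA$.

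For a gain $K$, let
$$T_{q,K}(Y)=qA^\top YA+(1-q)(A+BK)^\top Y(A+BK).$$
The gain is stabilizing if and only if $\rho(T_{q,K})<1$. Its cost matrix $P_K(q)$ is then the smallest $Y>0$ with
$$Y\ge Q+(1-q)K^\top RK+T_{q,K}(Y),\tag{3}$$
and satisfies (3) with equality. Otherwise we set $P_K(q)=\infty$. As observed in [1], $P(\hat q)$ satisfies (3) for $K=K(\hat q)$ whenever $q\le\hat q$. Hence
$$P_{K(\hat q)}(q)\le P(\hat q),\qquad q\le\hat q<q_c.\tag{4}$$

Finally, $P(q)$ is semialgebraic in $q$. A semialgebraic function of $\varepsilon$ either vanishes near $0^+$ or equals $c\,\varepsilon^{-w}(1+o(1))$ with $c\neq0$ and $w$ rational [14].

### B. Critical Subspaces and Admissible Flags

A *plant* is a space $L$ with a linear map $A$ and an input subspace $\mathcal B$. The original plant is $X$ with $\mathcal B=\operatorname{Im}B$. An invariant subspace $V$ is a plant with input space $\mathcal B\cap V$. The quotient $L/V$ is a plant whose input space is the image of $\mathcal B$. Define the *index*
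$$d_q(L)=q^{\dim\mathcal B}(\det A)^2,\qquad\text{so that}\qquad d_q(L)=d_q(V)\,d_q(L/V).$$

For a form $Y>0$ on $L$, put
$$\Phi_q(Y)[x]=qY[Ax]+(1-q)\min_{b\in\mathcal B}Y[Ax+b].$$
In $Y$-orthonormal coordinates, $\Phi_q(Y)=A^\top(I-(1-q)\Pi)A$, where $\Pi$ is the orthogonal projection onto $\mathcal B$. Therefore
$$\det\Phi_q(Y)=d_q(L)\det Y.\tag{5}$$
Let $Y_V$ be the restriction of $Y$, and let $Y_{L/V}[x]=\min_{v\in V}Y[x+v]$. The definitions give
$$\Phi_q(Y_{L/V})\le\Phi_q(Y)_{L/V},\qquad \Phi_q(Y_V)\ge\Phi_q(Y)_V.\tag{6}$$

Our starting point is the following description of $q_c$. It agrees with the known single-input and invertible cases [4], [5], and we include its short proof.

**Lemma 1.** Let $X$ be a stabilizable plant with $q_c<1$. Then $d_{q_c}(X/V)\le1$ for every invariant $V$. Equality holds for some $V\ne X$ such that $X/V$ carries a form $Y>0$ with $\Phi_{q_c}(Y)=Y$.

*Proof.* For $q<q_c$ we have $\Phi_q(P)\le P$, so (5) and (6) give $d_q(X/V)\le1$. Let $q\uparrow q_c$ to obtain the first claim.

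If $P$ stayed bounded, its limit would solve (2) at $q_c$. Hence $\|P\|\to\infty$. Let $Y$ be a limit point of $P/\|P\|$. Since $q_cA^\top YA\le Y$, the subspace $V=\ker Y$ is invariant. For fixed $x$ and $u$,
$$P[x]\le Q[x]+qP[Ax]+(1-q)\big(P[Ax+Bu]+R[u]\big).$$
Dividing by $\|P\|$ gives $Y\le\Phi_{q_c}(Y)$ on $X/V$. By (5) and the first claim, equality holds and $d_{q_c}(X/V)=1$. ∎

For the rest of this section let $\rho(A)>1$, and write $d=d_{q_c}$ and $\Phi=\Phi_{q_c}$.

**Definition 1.** An invariant subspace $V$ is *critical* if $d(X/V)=1$.

The function $V\mapsto\dim(\mathcal B\cap V)$ is supermodular, so
$$d(X/(V\cap W))\,d(X/(V+W))\ge d(X/V)\,d(X/W).$$
By Lemma 1, sums and intersections of critical subspaces are therefore critical. Let $V_0$ be the smallest one. We call $E=X/V_0$ the *critical part* of the plant. If $V\subset W$ are critical, then $W/V$ has index one and all its quotients have index at most one. Its critical subspaces are those of $X$ lying between $V$ and $W$.

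**Definition 2.** Let $V\subset V'\subset W$ be critical.

- The plant $W/V$ is *split* if each of its critical subspaces has a critical complement.
- Put $L=V'/V$ and $L'=W/V'$, and write $A=\begin{bmatrix}A_L&a\\0&A_{L'}\end{bmatrix}$ on $W/V$. A *morphism* is a linear map $\varphi:L\to L'$ with $\varphi A_L=A_{L'}\varphi$ and $\varphi\mathcal B_L\subset\mathcal B_{L'}$. The pair $(L,L')$ is *nonresonant* if
$$\tau(\varphi):=\operatorname{tr}(\varphi\,a\,A_{L'}^{-1})=0\quad\text{for every morphism }\varphi.$$

Changing the complement of $L$ adds a term $A_L\psi-\psi A_{L'}$ to $a$. This does not change $\tau$.

**Definition 3.** A chain $V_0\subset V_1\subset\dots\subset V_k=X$ of critical subspaces, with repetitions allowed, is an *admissible flag of height $k$* if every layer $V_j/V_{j-1}$ is split and every pair of consecutive layers is nonresonant.

A maximal chain becomes admissible when each intermediate member is repeated. So there is always an admissible flag of height at most $2n-1$.

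Call a form $Y>0$ on a plant of index one *$\eta$-balanced* if $\Phi(Y)\le(1+\eta)Y$, and *balanced* if $\Phi(Y)=Y$. Identify $E$ with a complement of $V_0$ such that $\mathcal B=(\mathcal B\cap V_0)\oplus(\mathcal B\cap E)$. Let $P_E$ and $P_{E,K}$ be the cost matrices of the quotient plant, with input $b\in\mathcal B\cap E$ and unit weights.

**Lemma 2.**

(a) Every split plant $W/V$ carries a balanced form.

(b) The plant $E$ is controllable, has critical rate $q_c$, and has no eigenvalue in the open unit disc.

(c) $P(q)\asymp I\oplus P_E(q)$. Moreover, there is a gain $K_0$ on $V_0$ such that $P_{K_0\oplus K}(q)\lesssim I\oplus P_{E,K}(q)$, uniformly over gains $K$ on $E$ and $q<q_c$.

*Proof.* Let $L=W/V\ne0$. A nonzero stable subspace of $L$ would have index below one, and so would leave a quotient of index above one. Thus all eigenvalues of $L$ have modulus at least one.

Suppose $L$ is controllable, with critical rate $q'$. The index of every nonzero quotient is strictly increasing in $q$. Since $d_q(L)\le1=d(L)$ for $q<q'$, we have $q'\le q_c$. Lemma 1 gives a nonzero quotient with $d_{q'}=1\ge d$, so $q'=q_c$. This quotient carries a balanced form. Since $E$ is stabilizable, we have also proved (b).

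If $L$ is not controllable, it has a quotient without input on which $A$ is irreducible. Its index is at most one, so its eigenvalues lie on the unit circle. It therefore has index one and carries a balanced form.

Complementary critical subspaces of $L$ decompose $\mathcal B$, as one sees by comparing indices. So when $L$ is split, the quotient just found is a direct summand of $L$ as a plant. The other summand is again split, and induction proves (a).

For (c), the $E$-component of a trajectory of (1) is a trajectory of $E$. Together with $P\ge Q$, this gives $P\gtrsim I\oplus P_E$.

By minimality of $V_0$, every nonzero quotient of $V_0$ has index below one. Hence $V_0$ is stabilizable, and by Lemma 1 its critical rate exceeds $q_c$. Let $Y_0$ and $K_0$ be its optimal cost matrix and gain at $q_c$, with unit weights. Then $T_{q,K_0}(Y_0)\le Y_0-I$ for all $q\le q_c$. Under $K_0\oplus K$, the two components of the state satisfy, by Young's inequality,
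$$\mathbb EY_0[x^0_{t+1}]\le\mathbb EY_0[x_t^0]-\tfrac12\mathbb E|x^0_t|^2+c\,\mathbb E|x^E_t|^2.$$
Summing over $t$ proves the second claim. Taking $K$ optimal proves the first. ∎

## III. CRITICAL EXPONENT ANALYSIS

### A. General Results

Let $\rho(A)>1$ in Lemmas 3–5. The first lemma shows that an almost balanced form almost splits the plant, and that it controls resonance to a higher order.

**Lemma 3.** Let $Y$ be $\eta$-balanced on a plant $L$ of index one. Let $V$ be an invariant subspace of index one, and let $\pi$ be the $Y$-orthogonal projection onto $V$. With constants depending only on $\dim L$ and $q_c$:

(a) $\Phi(Y)\ge(1-O(\eta))Y$, and $Y_V$ and $Y_{L/V}$ are $O(\eta)$-balanced.

(b) $\|A\pi-\pi A\|_Y+\|\Pi\pi-\pi\Pi\|_Y=O(\sqrt\eta)$.

(c) $|\tau(\varphi)|=O(\eta\|\varphi\|_Y)$ for every morphism $\varphi:V\to L/V$.

*Proof.* On a plant of index one, the eigenvalues of $Y^{-1}\Phi(Y)$ have product one. A one-sided bound $1\pm O(\eta)$ on them therefore implies the opposite bound. Combining this with (6) proves (a).

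Use orthonormal coordinates adapted to $V\oplus V^\perp$, and write $A=\begin{bmatrix}A_1&a\\0&A_2\end{bmatrix}$. Let $\Pi_1,\Pi_2$ be the input projections of $V$ and $L/V\cong V^\perp$, and let $\Pi_{ij}$ be the blocks of $\Pi$. By (a),
$$A^\top(I-(1-q_c)\Pi)A=I+O(\eta),\qquad A_i^\top(I-(1-q_c)\Pi_i)A_i=I+O(\eta).\tag{7}$$
In particular, $A^{\pm1}$ and $A_i^{\pm1}$ are bounded. Comparing the $(1,1)$ block of the first relation with the second relation gives $\Pi_{11}-\Pi_1=O(\eta)$.

The matrix $\Pi-(\Pi_1\oplus0)$ is the orthogonal projection onto the orthogonal complement of $\mathcal B\cap V$ in $\mathcal B$. It follows that
$$\Pi_{12}=O(\sqrt\eta),\qquad \Pi_{12}=(I-\Pi_1)\Pi_{12}\Pi_2 .$$
Inverting (7) gives $AA^\top=I+(q_c^{-1}-1)\Pi+O(\eta)$, whose $(1,2)$ block is $aA_2^\top$. Multiplying that block by $(A_2A_2^\top)^{-1}=I-(1-q_c)\Pi_2+O(\eta)$ yields
$$aA_2^{-1}=(1-q_c)\Pi_{12}+O(\eta).\tag{8}$$
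This proves (b).

For (c), normalize $\|\varphi\|_Y=1$. The graph of $\varphi$ is an invariant subspace of index one in $V\oplus(L/V)$, and the sum form on this plant is $O(\eta)$-balanced. The orthogonal projection onto the graph has first block column $(H,\varphi H)$, where $H=(I+\varphi^\top\varphi)^{-1}$. By (b), it commutes with $\Pi_1\oplus\Pi_2$ up to $O(\sqrt\eta)$. Since $\|H^{-1}\|\le2$, we get $\Pi_2\varphi-\varphi\Pi_1=O(\sqrt\eta)$. Now (8) gives
$$\tau(\varphi)=(1-q_c)\operatorname{tr}\big(\Pi_2\varphi(I-\Pi_1)\,\Pi_{12}\big)+O(\eta)=O(\eta).\qquad∎$$

Next, we extract an admissible flag from the Riccati solution.

**Lemma 4.** There are a basis $(e_i)$ of $E$ and rational numbers $w_i\ge1$ such that $P_E\asymp\operatorname{diag}(\varepsilon^{-w_i})$. The subspaces $\operatorname{span}\{e_i:w_i<j+1\}$, $j\geq0$, form an admissible flag of height $\lfloor\max_iw_i\rfloor$.

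*Proof.* We work on $E$ and write $P=P_E$. Equation (2) gives $\Phi_q(P)\le P-I$. Since $\Phi\le(q_c/q)\Phi_q$, the form $P$ is $O(\varepsilon)$-balanced. By (5), $\Phi_q(P)\ge(1-O(\varepsilon))P$, and hence $P\gtrsim\varepsilon^{-1}I$.

*Step 1: the basis.* Each $x\ne0$ has a rational exponent $w(x)\ge1$ with $P[x]\asymp\varepsilon^{-w(x)}$. The sets $F_w=\{0\}\cup\{x:w(x)\le w\}$ are subspaces. They are invariant because $qA^\top PA\le P$. Choose a basis adapted to them in which $\mathcal B$ is spanned by basis vectors. Put $w_i=w(e_i)$ and $S_\varepsilon=\operatorname{diag}(\varepsilon^{w_i/2})$.

The matrix $S_\varepsilon PS_\varepsilon$ is bounded and semialgebraic, so it converges to some $M\ge0$. For $t>1$, the inequality $P(q_c-t\varepsilon)\le P(q_c-\varepsilon)$ gives $S_{1/t}MS_{1/t}\le M$. Thus $\ker M$ is invariant under every $S_{1/t}$. It is therefore spanned by vectors that involve basis vectors of only one exponent. A nonzero vector of this kind has exactly that exponent, so it is not in $\ker M$. Hence $M>0$, which proves the estimate for $P$.

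*Step 2: each $F_w$ is critical.* The matrix $S_\varepsilon^{-1}AS_\varepsilon$ converges to the block diagonal part of $A$, with one block for each exponent. Also $S_\varepsilon\mathcal B=\mathcal B$. The limiting plant therefore satisfies $\Phi(M)\le M$. Each block is a quotient of that plant, so it has index at most one by (5) and (6). The indices multiply to $d(E)=1$, so all of them equal one.

*Step 3: the layers are split.* On one layer the exponents differ by less than $1$. The induced form thus has condition number $o(1/\varepsilon)$, and it is $O(\varepsilon)$-balanced by Lemma 3(a). Let $V$ be a critical subspace of the layer, and let $\pi_\varepsilon$ be the orthogonal projection onto $V$ for this form. Passing to Euclidean norms in Lemma 3(b) gives
$$A\pi_\varepsilon-\pi_\varepsilon A\to0,\qquad \operatorname{dist}(\pi_\varepsilon b,\mathcal B)\to0\quad(b\in\mathcal B).$$
The projections onto $V$ form an affine space, and an affine map between finite-dimensional spaces has closed range. Some projection onto $V$ therefore commutes with $A$ and maps $\mathcal B$ into itself. Its kernel is a critical complement of $V$.

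*Step 4: consecutive layers are nonresonant.* On two consecutive layers the exponents differ by less than $2$. A fixed morphism thus has $\|\varphi\|_P=o(1/\varepsilon)$. Lemma 3(c) gives $\tau(\varphi)=o(1)$, and so $\tau(\varphi)=0$. ∎

Conversely, each admissible flag produces almost balanced forms. Given such a flag, write $E=L_1\oplus\dots\oplus L_k$, where $L_j$ represents the $j$th layer and $\mathcal B=\bigoplus_j(\mathcal B\cap L_j)$. On each $L_j$, use coordinates orthonormal for a balanced form, which exists by Lemma 2(a). Let $A_0$ be the block diagonal part of $A$, and let $a$ collect its blocks $L_{j+1}\to L_j$. Let $\Pi$ be the orthogonal projection onto $\mathcal B$.

The *flag gain* $K$ is the feedback $b=-\Pi A_0x$. Let $T^0_q$ be its closed-loop operator for the plant $(A_0,\mathcal B)$, and put $G=A_0^\top\Pi A_0$. Then $T_q^0(I)=I-(q_c-q)G$.

**Lemma 5.** Let $\widetilde T$ denote $T_{q_c-\varepsilon,K}$ in the coordinates $\tilde x_j=s^{-j}x_j$. There is a symmetric $Z$ such that, for each fixed symmetric $W$, the matrix $M=I+sZ+\varepsilon W$ satisfies
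$$M-\widetilde T(M)=\varepsilon\big(G+W-T^0_{q_c}(W)\big)+O(s^2+\varepsilon^2).\tag{9}$$
In particular, for small $\eta$ there are $O(\eta)$-balanced forms $Y_\eta$ on $E$ with $Y_\eta[x]\asymp\sum_j\eta^{-j}|x_j|^2$.

*Proof.* In the new coordinates, $A$ becomes $A_0+sa+O(s^2)$ and the gain is unchanged. Since $A_0^\top(I-(1-q_c)\Pi)=A_0^{-1}$,
$$\widetilde T(I)=I+s\big(A_0^{-1}a+(A_0^{-1}a)^\top\big)-\varepsilon G+O(s^2+\varepsilon^2).$$
It suffices to solve $Z_1-T^0_{q_c}(Z_1)=A_0^{-1}a$ among matrices whose only blocks are $L_{j+1}\to L_j$. We then take $Z=Z_1+Z_1^\top$.

Write $T^0_{q_c}(Y)=\sum_{i=1}^2D_i^\top YD_i$, where $D_1=\sqrt{q_c}\,A_0$ and $D_2=\sqrt{1-q_c}\,(I-\Pi)A_0$. Balancedness gives $\sum D_i^\top D_i=I$ and $A_0A_0^\top=I+(q_c^{-1}-1)\Pi$. The latter implies $\sum D_iD_i^\top=I$.

By the Fredholm alternative, we must show that $\operatorname{tr}(\varphi A_0^{-1}a)=0$ whenever $\varphi$ has only blocks $L_j\to L_{j+1}$ and $\varphi=\sum D_i\varphi D_i^\top$. For such $\varphi$, the standard computation for doubly stochastic maps [13] gives
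$$\sum_i\|D_i\varphi-\varphi D_i\|_F^2=2\|\varphi\|_F^2-2\Big\langle\varphi,\sum_iD_i\varphi D_i^\top\Big\rangle_F=0.$$
So $\varphi$ commutes with $A_0$ and $\Pi$, and its blocks $\varphi_j$ are morphisms. The trace equals $\sum_j\tau(\varphi_j)$, which vanishes by nonresonance.

For the last claim, take $\varepsilon=0$ and $s^2=\eta$, and use $\Phi(Y)\le T_{q_c,K}(Y)$. ∎

We can now determine the exponent.

**Theorem 1.** Under Assumption 1, there are an integer $\kappa\in\{1,\dots,2n-1\}$, independent of $Q$ and $R$, and a nonzero matrix $P_\infty\ge0$ such that
$$\lim_{q\uparrow q_c}(q_c-q)^\kappa P(q)=P_\infty.$$
If $\rho(A)>1$, then $\kappa$ is the least height of an admissible flag. If $\rho(A)=1$, then $\kappa=2\nu-1$, where $\nu$ is the size of the largest Jordan block on the unit circle.

*Proof.* By semialgebraicity, it is enough to show that $\|P\|\asymp\varepsilon^{-\kappa}$.

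Let $\rho(A)>1$, and let $\kappa$ be the least height. By Lemma 2(c) we may work on $E$ with unit weights, taking $B$ to have orthonormal columns. Lemma 4 gives $\max_iw_i\ge\kappa$, which is the lower bound.

For the upper bound, we first show that
$$\|\Delta\|\gtrsim\|P\|.\tag{10}$$
The limit of $P/\|P\|$ has a proper invariant kernel. By controllability, this kernel does not contain $\mathcal B$. So $P[b]\asymp\|P\|$ for some $b\in\mathcal B$. Since $\Delta[A^{-1}b]\ge P[b]-|b|^2$, (10) follows.

Let $Y=Y_\eta$ come from a flag of height $\kappa$, and put $\Sigma=P+Y$. Define
$$\Psi(\Sigma)[x]=q_c\Sigma[Ax]+(1-q_c)\min_u\big(\Sigma[Ax+Bu]+|u|^2\big).$$
Equation (2) reads $\Psi(P)=P-I+\varepsilon\Delta$. The minimum of a sum is at least the sum of the minima, so $\Psi(\Sigma)\ge\Psi(P)+\Phi(Y)$. By Lemma 3(a) and $I\lesssim\eta Y$,
$$\Psi(\Sigma)\ge(1-O(\eta))\Sigma+\varepsilon\Delta.\tag{11}$$
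On the other hand, $\Sigma\gtrsim\eta^{-1}I$ and $d(E)=1$, so
$$\frac{\det\Psi(\Sigma)}{\det\Sigma}=(\det A)^2\det\big(q_cI+(1-q_c)(I+B^\top\Sigma B)^{-1}\big)\le1+O(\eta).$$
Taking determinants in (11) gives $\varepsilon\operatorname{tr}(\Sigma^{-1}\Delta)\lesssim\eta$. Together with (10), this yields
$$\frac{\|P\|}{\|P\|+\|Y\|}\le c\,\frac\eta\varepsilon,\tag{12}$$
where $c$ is independent of $\eta$ and $\varepsilon$. Choose $\eta=\varepsilon/(2c)$. Then $\|P\|\le\|Y\|\lesssim\varepsilon^{-\kappa}$.

Now let $\rho(A)=1$, so that $q_c=1$. The proof of Lemma 2(c) applies with $V_0$ the stable subspace and $K_0=0$. The quotient $E$ is controllable and has all its eigenvalues on the unit circle. On $E$, put
$$Y_\eta=\sum_{t\ge0}(1-\eta)^t(A^t)^\top A^t,\qquad\text{so that}\qquad\|Y_\eta\|\asymp\eta^{-(2\nu-1)}.$$
Since $P\ge I+qA^\top PA$, we have $P\ge Y_\varepsilon$, which is the lower bound.

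Taking determinants in $Y_\eta-I=(1-\eta)A^\top Y_\eta A$ gives $Y_\eta\ge I/(n\eta)$. Hence $A^\top Y_\eta A\ge(1-n\eta)Y_\eta$. Thus (11) holds with $\Psi(\Sigma)=A^\top\Sigma A$, and now $\det\Psi(\Sigma)=\det\Sigma$. The proofs of (10) and (12) are unchanged. ∎

**Remark 1.** For an initial state with $\mathbb Ex_0x_0^\top>0$, the optimal cost is asymptotic to a positive multiple of $(q_c-q)^{-\kappa}$. The two conditions in Definition 3 reflect two kinds of coupling between critical subsystems. A coupling that does not split costs one power of $1/\varepsilon$, and a resonant coupling costs two.

### B. Tailored Results for Specific Classes of Systems

**Corollary 1.** Let $(A,B)$ be stabilizable with $\rho(A)>1$.

(a) If $\operatorname{rank}B=n$, then $\kappa=2\nu-1$, where $\nu$ is the size of the largest Jordan block with an eigenvalue of modulus $\rho(A)$.

(b) If $\operatorname{rank}B=1$, then $\kappa=\max\{1,2\nu\}$, where $\nu\ge0$ is the size of the largest Jordan block on the unit circle.

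(c) Suppose $A$ has distinct eigenvalues $\mu_i$, and let $b_i$ be the rows of $B$ in modal coordinates. Call a conjugation-closed set $S$ of modes *critical* if
$$q_c^{\operatorname{rank}\{b_i:i\in S\}}\prod_{i\in S}|\mu_i|^2=1.$$
For a mode $i$ in some critical set, let $S(i)$ be the smallest critical set containing it. Then $\kappa$ is the largest $k$ for which there is a chain $S(i_1)\subsetneq\dots\subsetneq S(i_k)$.

In particular, every value in $\{1,\dots,2n-1\}$ occurs.

*Proof.* First consider a plant of index one whose eigenvalues have equal modulus and whose input space is zero or the whole space. Every invariant subspace is then critical, and every map intertwining $A$ is a morphism. A layer is split exactly when $A$ is semisimple on it. By the Fredholm alternative, nonresonance means that $A_L\psi-\psi A_{L'}=a$ is solvable. So a flag is admissible exactly when the nilpotent part $\mathcal N$ of $A$ maps each $V_j$ into $V_{j-2}$, where $V_{-1}=V_0$. The least height is $2\nu-1$, attained by $V_{2i-1}=V_{2i}=\ker\mathcal N^i$.

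In case (a), $E$ is the spectral quotient for the eigenvalues of modulus $\rho(A)$, and the above applies directly.

In case (b), $V_0$ is the stable subspace. The proper critical subspaces of $E$ are the invariant subspaces of its unit-circle spectral subspace $E_c$, and they contain no input. The top nonzero layer is split only if it is $E/E_c$. This layer is nonresonant with any layer inside $E_c$, because their spectra are disjoint. Hence $\kappa=1+(2\nu-1)$ if $E_c\ne0$, and $\kappa=1$ otherwise.

In case (c), all morphisms between layers vanish. The critical sets are the unions of the sets $S(i)$. A layer is therefore split exactly when it contains no modes $i,i'$ with $S(i)\subsetneq S(i')$. Each member of a chain needs its own layer. Grouping the modes by the length of the longest chain ending at them attains this bound. ∎

## IV. STABILITY ANALYSIS

Write $\hat P,\hat K,\hat\Delta$ for the quantities of Section II-A at the rate $\hat q$. Theorem 2 of [1] certifies the CE gain $\hat K$ at the true rate $q$ when
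$$\mathcal C(q,\hat q)=Q+(1-q)\hat K^\top R\hat K-(q-\hat q)\hat\Delta>0.$$
The *stability threshold* $\bar\delta(q)$ of [1] is the supremum of the $\delta$ such that $\mathcal C(q,\hat q)>0$ for all $\hat q\in[0,q_c)$ with $q-\hat q<\delta$.

**Theorem 2.** Let $(A,B)$ be stabilizable with $\rho(A)>1$. Then $\bar\delta(q)\gtrsim\varepsilon^\kappa$. If $\kappa\ge2$, then $\bar\delta(q)\asymp\varepsilon^\kappa$.

*Proof.* The certificate holds for $\hat q\ge q$. For $\hat q<q$ we have $\hat\Delta\le A^\top P(q)A\lesssim\varepsilon^{-\kappa}I$. This gives the lower bound.

By the proof of (10) and Lemma 2(c), some $b=Bu$ satisfies $P[b]\asymp\varepsilon^{-\kappa}$. Since $A$ is invertible on $E$, we can choose $x$ with $Ax=b+v$ and $v\in V_0$. With $H=B^\top\hat PB$,
$$-\hat Kx=(R+H)^{-1}Hu+(R+H)^{-1}B^\top\hat Pv.$$
The first term has squared $R$-norm at most $R[u]$, and squared $(R+H)$-norm at least $\hat P[b]-R[u]$. The second has squared $(R+H)$-norm at most $\hat P[v]=O(1)$. Since $\hat\Delta[x]=(R+H)[\hat Kx]$, for $\hat q<q$ near $q_c$ we obtain
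$$\mathcal C(q,\hat q)[x]\le c_1-c_2(q-\hat q)(q_c-\hat q)^{-\kappa}.$$
Take $q-\hat q=c_3\varepsilon^\kappa$. If $\kappa\ge2$, then $q_c-\hat q\sim\varepsilon$. The right side is then negative for large $c_3$ and small $\varepsilon$. ∎

**Remark 2.** At fixed confidence and for $\kappa\ge2$, the sample size in [1, Lemma 3] is therefore $\Theta(\varepsilon^{-2\kappa})$. These orders describe the certificate $\mathcal C>0$, which is only sufficient for stability. Section VI shows that far fewer samples are enough.

## V. PERFORMANCE ANALYSIS

When the critical part has no marginal mode, the flag describes the cost from every initial state.

**Theorem 3.** Let $(A,B)$ be stabilizable with $\rho(A)>1$, and suppose $E$ has no eigenvalue on the unit circle. Then there is an admissible flag $(V_j)$ of height $\kappa$ that contains every other admissible flag term by term. Uniformly in $x$,
$$P(q)[x]\asymp|x|^2+\sum_{j=1}^\kappa\varepsilon^{-j}\operatorname{dist}(x,V_{j-1})^2.\tag{13}$$
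Moreover, there are one gain $K_*$ and a constant $C_0$ such that
$$P_{K_*}(q)\le C_0\,P(q)\qquad\text{for all }q\in[0,q_c).$$

*Proof.* Take any admissible flag, with flag gain $K$. We claim that $\sum_{t<n}(T_q^0)^t(G)>0$ for every $q$.

Let $x$ lie in the kernel of this sum. Then $Gx=0$, so the next state is $A_0x$ whether or not the packet arrives. By induction, $GA_0^tx=0$ for $t<n$. The vectors with this property form an $A_0$-invariant subspace. On it $A_0$ is an isometry, because $A_0^\top A_0=I+(1-q_c)G$. The hypothesis forces this subspace to be zero, which proves the claim.

In (9), take $W=-\frac1n\sum_{t<n}\sum_{i<t}(T^0_{q_c})^i(G)$. Then
$$G+W-T^0_{q_c}(W)=\frac1n\sum_{t<n}(T^0_{q_c})^t(G)>0.$$
With $s^2=\delta\varepsilon$ and $\delta$ small and fixed, (9) gives $M-\widetilde T(M)\gtrsim\varepsilon I$. In the original coordinates, $M$ is a form $Y$ with $Y-T_{q,K}(Y)\gtrsim I$. By (3),
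$$P_E[x]\le P_{E,K}[x]\lesssim\sum_j\varepsilon^{-j}|x_j|^2.\tag{14}$$

For the flag of Lemma 4, the exponents on layer $j$ are at least $j$. So (14) is a two-sided estimate for that flag, and Lemma 2(c) gives (13). For any other admissible flag $(V_j')$, (14) shows that $P[x]=O(\varepsilon^{-j})$ on $V_j'$. Hence $V_j'\subset V_j$.

Let $K_*=K_0\oplus K$, where $K$ is the flag gain of $(V_j)$. We have shown that $P_{K_*}\lesssim P$ near $q_c$. For any $q<q_c$,
$$(T_q^0)^n(I)=I-(q_c-q)\sum_{t<n}(T_q^0)^t(G)<I,$$
so $\rho(T_q^0)<1$. Rescaling with $s\to0$ shows that $\rho(T_{q,K})=\rho(T^0_q)$. Thus $K_*$ is stabilizing at every $q<q_c$. Its cost is continuous in $q$, and hence bounded on compact subsets of $[0,q_c)$. Since $P\ge Q$, the bound extends to the whole interval. ∎

## VI. SAMPLE COMPLEXITY ANALYSIS

A *learner* knows $A,B,Q,R$ and maps $N$ channel samples to a static gain $K$, possibly at random. Let $N^*(\varepsilon,\beta,C)$ be the least $N$ for which some learner achieves
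$$\Pr\{P_K(q)\le C\,P(q)\}\ge1-\beta\qquad\text{for every }q\in[0,q_c-\varepsilon].$$
We first show that a marginal mode in $E$ forces the gain to depend on the distance to $q_c$.

**Lemma 6.** Let $(A,B)$ be stabilizable with $\rho(A)>1$, and suppose $E$ has an eigenvalue on the unit circle. For each $C>1$ there is $\theta\in(0,1)$ such that, for all small $\varepsilon$, no gain satisfies $P_K\le CP$ at both $q=q_c-\varepsilon$ and $q'=q_c-\theta\varepsilon$.

*Proof.* Write $E=E_c\oplus E_u$ for the spectral subspaces of the quotient map $A_E$ on and outside the unit circle. Let $w\ge1$ be the least exponent $w(x)$ on $E_c$, and put $f=\varepsilon^w$. By Lemma 4, $P_E\gtrsim f^{-1}I$ on $E_c$. The subspace $F_w\cap E_c$ is invariant and nonzero. So there is a complex eigenvector $v$ with $A_Ev=\mu v$, $|\mu|=1$ and $P_E[v]\asymp f^{-1}$.

The map $A_E$ is bounded in the $P_E$-norm, and so is every fixed polynomial in it. This covers the two spectral projections, and the inverse of $A_E-\mu$ on $E_u$.

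*Step 1: inputs act weakly on $E_c$.* We show that the $E_c$-component $b_c$ of an input satisfies
$$P_E[b_c]\lesssim f\,P_E[b],\qquad b\in\mathcal B\cap E.\tag{15}$$
Use $P_E$-orthonormal coordinates adapted to $E_c\oplus E_c^\perp$, and write $A_E=\begin{bmatrix}A_1&a\\0&A_2\end{bmatrix}$. Equation (2) becomes
$$I=\tilde Q+A_E^\top\big(I-(1-q)\tilde\Pi\big)A_E,$$
where $0\le\tilde Q\le I$, $\tilde Q_{11}=O(f)$ and $\Pi/2\le\tilde\Pi\le\Pi$.

Since $|\det A_1|=1$, the determinant of the $(1,1)$ block gives $\tilde\Pi_{11}=O(f)$. Hence $\Pi_{11}=O(f)$, and both $\tilde\Pi_{12}$ and $\tilde Q_{12}$ are $O(\sqrt f)$. The $(1,2)$ block then gives $a=O(\sqrt f)$. The spectral projection onto $E_c$ is a fixed polynomial in $A_E$, so it equals $\begin{bmatrix}I&O(\sqrt f)\\0&0\end{bmatrix}$. Together with $\Pi_{11}=O(f)$, this proves (15).

*Step 2: a good gain has a definite size.* Suppose $Y=P_K(q)\le CP(q)$, and write $\|\cdot\|_q$ for the $P(q)$-norm. Constants below may depend on $C$, but not on $K$ or $\theta$. With $\bar A=A+(1-q)BK$, equality in (3) gives
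$$Y-\bar A^\top Y\bar A\ge Q+q(1-q)(BK)^\top Y(BK).\tag{16}$$

Complexify, and consider $y=\alpha v+\xi$ with $\xi\in V_0\oplus E_u$. Decompose $(\bar A-\mu)y=p+r$, with $p\in E_c$ and $r\in V_0\oplus E_u$. Put
$$g=|y|+\|BKy\|_q,\qquad h=\|(BKy)_E\|_q\lesssim g.$$
Then $p=(1-q)(BKy)_c$, so $\|p\|_q\lesssim\sqrt f\,h$ by (15). The $E_u$-component of the decomposition gives $\|\xi_u\|_q\lesssim g+\|r\|_q$. The $V_0$-component of $\xi$ has norm $O(|y|)$ by Lemma 2(c). Evaluating (16) at $y$, and using $|\mu|=1$ and $P\le Y\le CP$, we get
$$g^2\lesssim\|y\|_q\|p+r\|_q\lesssim\big(|\alpha|f^{-1/2}+g+\|r\|_q\big)\big(\sqrt f\,h+\|r\|_q\big).\tag{17}$$

For small $\varepsilon$, this implies
$$g\lesssim\|r\|_q\qquad\text{when }\alpha=0.\tag{18}$$
So for $\alpha=0$ the map $\xi\mapsto r$ is a bijection of $V_0\oplus E_u$. Consequently there is a vector $y=v+\xi$ with $r=0$. For this vector, (17) gives $g^2\lesssim h\lesssim g$, while $g\ge|y|\gtrsim1$. Therefore $g\asymp h\asymp1$.

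*Step 3: two rates are incompatible.* Suppose $K$ is good at both $q$ and $q'$. Let $y$ and $y'$ be the corresponding vectors from Step 2. At the rate $q$, the vector $y-y'$ has $\alpha=0$. Its residual $r$ is a component of $(q-q')BKy'$, and
$$\|BKy'\|_q\le\|BKy'\|_{q'}\lesssim1.$$
By (18), $\|BK(y-y')\|_q\lesssim\varepsilon$.

All exponents in Lemma 4 are at least one, so $P_E(q)\lesssim\theta P_E(q')$. Hence $\|(BKy')_E\|_q\lesssim\sqrt\theta$. Combining these bounds,
$$1\lesssim\|(BKy)_E\|_q\lesssim\sqrt\theta+\varepsilon.$$
This is false for small $\theta$ and $\varepsilon$. ∎

**Theorem 4.** Let $(A,B)$ be stabilizable with $\rho(A)>1$.

(a) If $E$ has no eigenvalue on the unit circle, then $N^*(\varepsilon,\beta,C)=0$ for all $\varepsilon$, all $\beta$ and all $C\ge C_0$.

(b) Otherwise, for every fixed $C>1$ and uniformly in $\beta\in(0,1/8]$,
$$N^*(\varepsilon,\beta,C)\asymp\varepsilon^{-2}\log(1/\beta)\qquad(\varepsilon\to0).$$

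In both cases, and for every $C>1$, a CE controller with an inflated estimate achieves the guarantee with $O(\varepsilon^{-2}\log(2/\beta))$ samples.

*Proof.* Part (a) follows from Theorem 3.

For the upper bound, write $\det P(q)=\omega(q)(q_c-q)^{-D}$, with $\omega$ positive and continuous on $[0,q_c]$. If $q\le\hat q$, then $P(q)\le P(\hat q)$, and so
$$P(\hat q)\le\frac{\det P(\hat q)}{\det P(q)}\,P(q).$$
There is thus $\gamma\in(0,1/4)$, independent of $\varepsilon$, such that $P(\hat q)\le CP(q)$ whenever $q\le q_c-\varepsilon$ and $q\le\hat q\le q+2\gamma\varepsilon$.

Let $\hat q$ be the empirical loss rate plus $\gamma\varepsilon$. By Hoeffding's inequality, $\hat q$ lies in this range with probability at least $1-\beta$ once $N\ge\log(2/\beta)/(2\gamma^2\varepsilon^2)$. On that event, (4) shows that $K(\hat q)$ meets the guarantee. If $\hat q\ge q_c$, the learner returns any gain.

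For the lower bound, apply Lemma 6 to the rates $q_c-\varepsilon/\theta$ and $q_c-\varepsilon$. The two sets of acceptable gains are disjoint. A learner therefore yields a test between these rates with both error probabilities at most $\beta$. The Bretagnolle–Huber inequality [15] gives $2\beta\ge\frac12e^{-N\,\mathrm{KL}}$, where the relative entropy of the two Bernoulli laws is $\mathrm{KL}=O(\varepsilon^2)$. Hence $N\gtrsim\varepsilon^{-2}\log(1/(4\beta))$. ∎

## VII. EXAMPLES

**Example 1.** The poles and the critical rate do not determine the exponent. Let $A=\operatorname{diag}(4,2,-2)$ and
$$B_1=\begin{bmatrix}0&1\\1&0\\1&0\end{bmatrix},\qquad B_2=\begin{bmatrix}1&1\\1&0\\0&1\end{bmatrix}.$$
Lemma 1 gives $q_c=1/16$ in both cases. For $B_1$, the nonempty critical sets are $\{1\}$, $\{2,3\}$ and $\{1,2,3\}$, so $\kappa=1$. For $B_2$ they are $\{1\}$ and $\{1,2,3\}$, so $\kappa=2$ and
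$$P(q)[x]\asymp\varepsilon^{-2}x_1^2+\varepsilon^{-1}(x_2^2+x_3^2).$$

**Example 2.** The trace condition is needed. Let $A_1=\operatorname{diag}(2,3)$, $b=(1,1)^\top$, $a=\operatorname{diag}(2,3\gamma)$ with $\gamma\neq0$, and
$$A=\begin{bmatrix}A_1&a\\0&A_1\end{bmatrix},\qquad B=\begin{bmatrix}b&0\\0&b\end{bmatrix}.$$
The Jordan form and $q_c=1/36$ do not depend on $\gamma$. The first block is the only nontrivial critical subspace, since any other would complement it and make $A$ diagonalizable. The morphisms are the scalars, and $\tau(I)=1+\gamma$. Therefore $\kappa=3$, except that $\kappa=2$ when $\gamma=-1$.

**Example 3.** Both numerical examples of [1] have invertible $B$ and a critical part consisting of the simple eigenvalue $1.5$. So $\kappa=1$, and a fixed gain is optimal up to a constant factor without any samples.

In contrast, the sampled linearization of a frictionless inverted pendulum on a cart has one input, one unstable pole, one stable pole and a Jordan block of size two at $1$. Its optimal cost grows like $\varepsilon^{-4}$. The sample size of [1, Lemma 3] is then $\Theta(\varepsilon^{-8})$. For a static gain that is optimal up to a constant factor, $\Theta(\varepsilon^{-2})$ samples are necessary and sufficient.

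## VIII. CONCLUSION

We have determined the order of divergence of the modified Riccati solution for every stabilizable plant with $\rho(A)\ge1$ over a Bernoulli channel. When $\rho(A)>1$, a static gain that is optimal up to a constant factor needs channel samples exactly when the critical part has a marginal mode. Three questions are not settled here: the exponents of individual initial states when such a mode is present, the exact set of estimates for which the CE gain is stabilizing, and the critical exponent for channels with memory.
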